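# A Square-Root Threshold for Lowering the Order of Functional ODE Observers of Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Berger and Tomar gave two rank conditions under which a linear time-invariant (LTI) descriptor system has a functional ODE observer, that is, an asymptotic estimator whose error stays zero once it vanishes. The order $q_0$ of their observer is at most the dimension $r$ of the estimated vector. This paper determines how far that order can be lowered under the same conditions. The minimal order of an LTI observer is $q_0-d$, where $d$ is an explicit maximum over subspaces of stable uncontrollable functionals. Given the eigenvalues of one matrix, a deterministic algorithm removes at least $\lfloor\sqrt d\rfloor$ states with polynomially many arithmetic operations. The exponent $1/2$ is optimal unless $\mathrm P=\mathrm{NP}$. On a class of systems for which the algorithm runs in polynomial time, and for each fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish minimal order zero from minimal order greater than $r-r^{1/2+\varepsilon}$.

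## 1. Introduction

We consider descriptor systems

$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad z(t)=Kx(t),\tag{1}$$

with $E,A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times l}$, $C\in\mathbb R^{p\times n}$ and $K\in\mathbb R^{r\times n}$. The pencil $\lambda E-A$ may be singular or rectangular. The input $u$ and the output $y$ are known, and the functional vector $z$ has to be estimated.

An estimator of $z$ only needs an error that tends to zero. Following the behavioral approach [2, 3], Jaiswal, Berger and Tomar [1] also require an *observer* to keep an error of zero at zero. Under two rank conditions, which extend those of Darouach [4] for state-space systems, they construct such an observer from ordinary differential equations (ODEs). Its order $q_0\le r$ is the number of components of $z$ that remain independent once the measured quantities are factored out. The reduction from $r$ to $q_0$ is one of the main contributions of [1]. We ask how much further it can go.

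For estimators, minimal order is a classical subject [5, 6]. Recently, Fernando [7] gave a rank recursion for the minimal order of estimators with freely assignable poles for state-space systems. That work adjoins functionals to $z$, so it concerns orders of at least $q_0$. Orders below $q_0$ depend on stable uncontrollable modes, which are often excluded by assumption; see the discussion in [8]. An estimator may simply ignore these modes. An observer in the sense of [1] can ignore only certain combinations of them. We know of no earlier result on the approximability of its minimal order.

Our results assume the rank conditions of [1] and are as follows.

1. The minimal order of an LTI functional ODE observer is $q_0-d$, with $d$ given in Definition 2 (Theorem 1). In particular, the order in [1] is optimal if the system has no stable uncontrollable mode.
2. At least $\lfloor\sqrt d\rfloor$ of the $d$ superfluous states can be removed with polynomially many arithmetic operations, once the eigenvalues of one matrix are known (Theorem 2).
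3. The exponent is sharp (Theorem 3). We exhibit a class of systems with $q_0=r$ on which order $r-\lfloor\sqrt r\rfloor$ is attainable in polynomial time whenever a static observer exists. Under the same promise, order $r-r^{1/2+\varepsilon}$ is not attainable in polynomial time unless $\mathrm P=\mathrm{NP}$.

Thus, unless $\mathrm P=\mathrm{NP}$, no efficient design improves on the order of [1] by a constant factor in the worst case, even among systems whose observer needs no dynamics at all.

The lower bound starts from the theorem of Håstad and Zuckerman [9, 10]. It encodes a vertex by its incident edges, as in Karp's reduction to set packing [11]. A square-root threshold is known for set packing [12]. It does not transfer directly, since here every initial segment of a Jordan chain may be selected and contributes its length. A dyadic ordering of the edges lets us control all segment lengths at once.

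The notation is as follows. $\operatorname{Row}M$ and $M^+$ are the row space and the Moore–Penrose inverse of $M$. A matrix or linear map is *stable* if its eigenvalues have negative real parts. Functionals are row vectors, and a space $\mathcal V$ of functionals is *$D$-invariant* if $\mathcal VD\subseteq\mathcal V$. Empty matrices are allowed. The independence number of a graph $\mathcal G$ is $\alpha(\mathcal G)$.

## 2. Preliminaries and problem statement

A trajectory of (1) is a locally integrable tuple $(x,u,y,z)$ on $\mathbb R$ for which $Ex$ is locally absolutely continuous and (1) holds almost everywhere. The candidate observers are

$$\dot w=Nw+H_uu+H_yy,\qquad \hat z=Rw+M_uu+M_yy,\tag{2}$$

with $w(t)\in\mathbb R^q$. The integer $q\ge0$ is the order, and (2) is *static* if $q=0$. We write $e=\hat z-z$.

**Definition 1** ([1]). System (2) is a *functional ODE observer* for (1) if, for every trajectory of (1) and every corresponding solution of (2),

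- (a) $e(t)\to0$ as $t\to\infty$;
- (b) $e(0)=0$ implies $e=0$ almost everywhere.

The value $e(0)$ refers to a continuous representative. Our lower bounds use only smooth trajectories, and the error of each observer we construct always has such a representative. The least order of a functional ODE observer is denoted by $q_{\min}$.

We first reduce to the case where $E$ has full row rank. By [1, Lemma 4 and Step 1 of Theorem 1], system (1) has the same signals $(u,y,z)$ as a system

$$E_{11}\dot x_k=A_{11}x_k+B_{11}u,\quad 0=A_{21}x_k+B_{21}u,\quad y=C_kx_k,\quad z=K_{11}x_k,$$

where $E_{11}$ and $B_{21}$ have full row rank. Let the columns of $B_0$ be an orthonormal basis of $\ker B_{21}$, and put

$$u_1=B_0^\top u,\qquad y_1=\begin{bmatrix}-B_{21}u\\ y\end{bmatrix},\qquad C_{11}=\begin{bmatrix}A_{21}\\ C_k\end{bmatrix}.$$

The map $(u,y)\mapsto(u_1,y_1)$ is a linear bijection, and the algebraic constraint reads $u=B_0u_1-B_{21}^+A_{21}x_k$. Hence the observers of (1) correspond, with equal orders and errors, to those of the system with coefficients

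$$(E_{11},\ A_{11}-B_{11}B_{21}^+A_{21},\ B_{11}B_0,\ C_{11},\ K_{11}).$$

**From now on, (1) is in this form, so $E$ has full row rank.** Set

$$D=E^+A,\qquad q_0=\operatorname{rank}\begin{bmatrix}K\\ C\end{bmatrix}-\operatorname{rank}C,\qquad \sigma=r-q_0.$$

Every $\varphi\in\operatorname{Row}E$ satisfies $\varphi=\varphi E^+E$. Along any trajectory, $\varphi x$ is therefore locally absolutely continuous, with

$$\tfrac{d}{dt}\varphi x=\varphi Dx+\varphi E^+Bu.\tag{3}$$

Define

$$\Gamma=\begin{bmatrix}E&A\\ C&0\\ 0&C\\ 0&K\end{bmatrix},\qquad 
\Psi=\begin{bmatrix}E&A\\ C&0\\ 0&C\\ 0&K\\ K&0\end{bmatrix},\qquad
\Omega(\lambda)=\begin{bmatrix}E&A\\ C&0\\ 0&C\\ K&\lambda K\end{bmatrix}.$$

Their ranks do not change when a left multiple of $C$ is added to $A$. By [1, Step 3 of Theorem 1], the conditions of [1] thus become

$$\operatorname{rank}\Psi=\operatorname{rank}\Gamma,\qquad \operatorname{rank}\Omega(\lambda)=\operatorname{rank}\Gamma\quad\text{for }\operatorname{Re}\lambda\ge0.\tag{4}$$

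The next lemma is the design step of [1]. We include a short proof for completeness.

**Lemma 1** ([1]). *Under (4), there are matrices $T$, $L_0$ and a stable $N_0\in\mathbb R^{q_0\times q_0}$ such that $G=TE$ satisfies*

$$\operatorname{Row}G\oplus\operatorname{Row}C=\operatorname{Row}K+\operatorname{Row}C,\qquad GD=N_0G+L_0C.\tag{5}$$

*Proof.* Replace $K$ by a submatrix $S$ of $q_0$ rows that are independent modulo $\operatorname{Row}C$. This preserves the ranks in (4). By the first condition, the equation

$$[\,T\ \ \bar M\ \ Q\ \ {-N_0}\,]\,\Gamma=[\,S\ \ 0\,]$$

is solvable. Its solutions give all matrices $N_0=N_1-ZN_2$ with $Z$ arbitrary. Here $N_1$ comes from one solution, and $N_2$ is the last block column of a matrix whose rows span the left kernel of $\Gamma$.

Suppose $N_1\xi=\lambda\xi$, $N_2\xi=0$ and $\operatorname{Re}\lambda\ge0$. Then $(0,0,0,\xi)=\Gamma(\xi_1,\xi_2)$ for some $\xi_1,\xi_2$, and $S\xi_1=-\lambda S\xi_2$. Thus $(\xi_1,\xi_2)\in\ker\Omega(\lambda)$. The first condition in (4) gives $\ker\Gamma\subseteq\ker\Omega(\lambda)$ and the second gives equality, so $\xi=0$.

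Hence $(N_1,N_2)$ is detectable and $N_0$ can be chosen stable. Now $G=S-\bar MC$ and $L_0=N_0\bar M-Q$ satisfy (5). ∎

We also use the standard stability-preserving projection of model reduction.

**Lemma 2.** *Let $N_0$ be stable, and let $V$ have full row rank and as many columns as $N_0$. By solving linear equations, one finds $J$, $X$ and a stable $N$ such that $\begin{bmatrix}J\\ V\end{bmatrix}$ is invertible and $JN_0=NJ+XV$.*

*Proof.* Let $P>0$ solve $N_0P+PN_0^\top=-I$, and let the rows of $J$ be a basis of $\{a:aPV^\top=0\}$. The stacked matrix is invertible, which determines $N$ and $X$. Multiplying $JN_0=NJ+XV$ by $PJ^\top$ gives $JN_0PJ^\top=NJPJ^\top$. Therefore

$$N(JPJ^\top)+(JPJ^\top)N^\top=-JJ^\top<0,$$

and $N$ is stable. ∎

The following lemma will make our algorithm deterministic. Let $h\in\mathbb R[s]$ be monic and let $\mathcal Y\subseteq\mathbb R^{1\times n}$ be a subspace. For $v$ with $vh(D)=0$, put

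$$\langle v\rangle=\operatorname{span}\{v,vD,vD^2,\dots\},\qquad \mu_h(v,\mathcal Y)=\dim\{f\in\mathbb R[s]/(h):vf(D)\in\mathcal Y\}.$$

Since $f\mapsto vf(D)$ maps onto $\langle v\rangle$, we have

$$\dim(\langle v\rangle+\mathcal Y)-\dim\mathcal Y=\deg h-\mu_h(v,\mathcal Y),\qquad \dim(\langle v\rangle\cap\mathcal Y)\le\mu_h(v,\mathcal Y).\tag{6}$$

The inequality is an equality if $\dim\langle v\rangle=\deg h$. Note also that $\deg h-\mu_h(v,\mathcal Y)$ is the rank of a matrix $\mathsf M(v)$ depending linearly on $v$. Its rows are the classes of $v,vD,\dots,vD^{\deg h-1}$ modulo $\mathcal Y$.

**Lemma 3.** *Let $\mathcal Z$ be $D$-invariant, and suppose $\mathcal Zh(D)=\{0\}$ and $v_0h(D)=0$. For each monic divisor $a$ of $h$ in $\mathbb C[s]$, define, with all spaces complexified,*

$$\mathcal F_a=\{f\in(a)/(h):v_0f(D)\in\mathcal Y+\mathcal Za(D)\},\qquad \gamma_a=\dim(\mathcal Y+\mathcal Za(D))-\dim\mathcal Y.$$

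*Then, with the minimum taken over real vectors,*

$$\min_{v\in v_0+\mathcal Z}\mu_h(v,\mathcal Y)=\max_a\,(\dim\mathcal F_a-\gamma_a).\tag{7}$$

*Proof.* For $v\in v_0+\mathcal Z$, the map $f\mapsto vf(D)+\mathcal Y$ sends $\mathcal F_a$ into a space of dimension $\gamma_a$. This proves "$\ge$".

Let $\mu$ be the minimum. The minors of $\mathsf M(v)$ of order $\deg h-\mu+1$ vanish on $v_0+\mathcal Z$, and hence on its complexification. Consider the complex algebraic set

$$\mathcal I=\{(v,f)\in(v_0+\mathcal Z)\times\mathbb C[s]/(h):vf(D)\in\mathcal Y\}.$$

Its fibre over each $v$ is a linear space of dimension at least $\mu$. The theorem on the dimension of fibres [13] gives $\dim\mathcal I\ge\dim\mathcal Z+\mu$.

Now partition $\mathcal I$ into finitely many constructible sets according to $a=\gcd(f,h)$. The polynomials $f$ and $a$ generate the same ideal modulo $h$, so $\mathcal Zf(D)=\mathcal Za(D)$. The fibre over $f$ is therefore empty unless $f\in\mathcal F_a$. In that case it is an affine space of dimension $\dim\mathcal Z-\gamma_a$. Thus

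$$\dim\mathcal I\le\max_a(\dim\mathcal F_a+\dim\mathcal Z-\gamma_a),$$

which proves "$\le$". ∎

The last ingredient is the hardness of approximating independent sets, in its gap form.

**Lemma 4** ([9, 10]). *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish graphs $\mathcal G$ on $\nu$ vertices with $\alpha(\mathcal G)\ge\nu^{1-\delta}$ from those with $\alpha(\mathcal G)\le\nu^\delta$.*

## 3. Minimal order of functional ODE observers

For a given system (1), let

$$\mathcal U=\{\varphi\in(\operatorname{Row}K+\operatorname{Row}C)\cap\operatorname{Row}E:\ \varphi E^+B=0\}.$$

The largest $D$-invariant subspace of $\mathcal U$ is

$$\mathcal U^*=\{\varphi:\varphi D^i\in\mathcal U\text{ for }0\le i<n\}.$$

Let $\mathcal V^*$ be the stable spectral subspace of $D$ on $\mathcal U^*$. By (3), the functionals in $\mathcal V^*$ decay along every trajectory, whatever the input.

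**Definition 2.** The *gain* and *cost* of a subspace $\mathcal V\subseteq\mathbb R^{1\times n}$ are

$$g(\mathcal V)=\dim(\mathcal V+\operatorname{Row}C)-\operatorname{rank}C,\qquad c(\mathcal V)=\dim(\mathcal V\cap\operatorname{Row}C).$$

Thus $g(\mathcal V)+c(\mathcal V)=\dim\mathcal V$. We call $\mathcal V$ *admissible* if it is a $D$-invariant subspace of $\mathcal V^*$ with $c(\mathcal V)\le\sigma$. The largest gain of an admissible subspace is denoted by $d$.

**Theorem 1.** *Under (4), $q_{\min}=q_0-d$. From the matrices of Lemma 1 and any admissible $\mathcal V$, an observer of order $q_0-g(\mathcal V)$ is obtained by solving linear equations.*

*Proof.* Steps 1 and 2 prove the lower bound, and Steps 3 and 4 give the construction.

**Step 1:** We associate an invariant subspace with any observer (2). Let $\rho=\operatorname{rank}R\le q$, and let the $r-\rho$ rows of $W$ be a basis of the left kernel of $R$. Then

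$$We=\Phi x+\Theta u,\qquad \Phi=W(M_yC-K),\qquad\Theta=WM_u.$$

Take a smooth trajectory with $\Phi x(0)+\Theta u(0)=0$. Since $\ker W=\operatorname{im}R$, we can choose $w(0)$ so that $e(0)=0$. Property (b) then gives $\Phi x+\Theta u\equiv0$.

For any $x_0,u_0,u'$ and $\kappa\in\ker E$, a smooth trajectory is given by

$$u(t)=u_0+tu',\qquad \dot x=Dx+E^+Bu+\kappa,\qquad x(0)=x_0.$$

Differentiating at $t=0$ shows that

$$\Phi x_0+\Theta u_0=0\quad\Longrightarrow\quad\Phi(Dx_0+E^+Bu_0+\kappa)+\Theta u'=0.$$

Taking $x_0=0$ and $u_0=0$ yields $\Theta=0$ and $\operatorname{Row}\Phi\subseteq\operatorname{Row}E$. Taking $x_0=0$ and $u_0$ arbitrary then yields $\Phi E^+B=0$. What remains is $\ker\Phi\subseteq\ker\Phi D$.

Hence $\mathcal V=\operatorname{Row}\Phi$ is a $D$-invariant subspace of $\mathcal U$. Property (a), applied to $u=0$ and $x(t)=\exp(Dt)x_0$, gives $\Phi\exp(Dt)\to0$. Therefore $\mathcal V\subseteq\mathcal V^*$.

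**Step 2:** We count dimensions. The map $a\mapsto aK+\operatorname{Row}C$ on $\mathbb R^{1\times r}$ has rank $q_0$, and $\operatorname{Row}W$ has codimension $\rho$. Thus $g(\mathcal V)\ge q_0-\rho$, and

$$c(\mathcal V)=\dim\mathcal V-g(\mathcal V)\le(r-\rho)-(q_0-\rho)=\sigma.$$

So $\mathcal V$ is admissible, and $q\ge\rho\ge q_0-g(\mathcal V)\ge q_0-d$.

**Step 3:** Conversely, let $\mathcal V$ be admissible, with gain $g$ and cost $c$. Choose a basis matrix $\Phi=\begin{bmatrix}\Phi_1\\ \Phi_2\end{bmatrix}$ of $\mathcal V$ in which $\Phi_2$ is a basis of $\mathcal V\cap\operatorname{Row}C$. Then $\Phi D=\Lambda\Phi$ with $\Lambda$ stable. By (5), we can write

$$\Phi_1=VG+Y_1C,\qquad\Phi_2=Y_2C,$$

where $V$ has full row rank $g$.

Apply Lemma 2 to $N_0$ and $V$, and set $L=JL_0-XY_1$. Then

$$JGD=NJG+X\Phi_1+LC.\tag{8}$$

As observer dynamics, take

$$\dot w=Nw+JTBu+Ly,$$

which has order $q_0-g$. Put $e_1=w-JGx$ and $e_2=-\Phi x$. From (3), (8) and $GE^+=T$, we obtain

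$$\frac d{dt}\begin{bmatrix}e_1\\ e_2\end{bmatrix}=\begin{bmatrix}N&[\,X\ \ 0\,]\\ 0&\Lambda\end{bmatrix}\begin{bmatrix}e_1\\ e_2\end{bmatrix}.\tag{9}$$

The matrix in (9) is stable.

**Step 4:** It remains to choose the output. The $q_0$ rows of $JG$ and $\Phi_1$ form a basis of $\operatorname{Row}K+\operatorname{Row}C$ modulo $\operatorname{Row}C$. Hence

$$K=RJG+R_1\Phi_1+M_0C,$$

where $[\,R\ \ R_1\,]$ has full column rank $q_0$. Since $c\le r-q_0$, there is $R_2\in\mathbb R^{r\times c}$ such that $[\,R\ \ R_1\ \ R_2\,]$ has full column rank. The output

$$\hat z=Rw+(M_0-R_2Y_2)y$$

gives

$$e=[\,R\ \ R_1\ \ R_2\,]\begin{bmatrix}e_1\\ e_2\end{bmatrix}.$$

Property (a) follows from the stability of (9). If $e(0)=0$, the initial state of (9) is zero, and (b) follows. ∎

**Remark 1.** If $\mathcal V^*\ne\{0\}$, its complexification contains an eigenvector $\tau E\neq0$ of $D$. This means $\tau[\,\lambda E-A\ \ B\,]=0$ for some $\lambda$ with $\operatorname{Re}\lambda<0$. So if $[\,\lambda E-A\ \ B\,]$ has full row rank throughout the open left half-plane, then $d=0$ and the order $q_0$ cannot be improved.

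## 4. Limits of efficient order reduction

A sum of admissible subspaces need not be admissible, so there is in general no largest one. The following algorithm finds one of provably large gain.

Let $\mathcal H$ be the set of powers $\pi^j$, $j\ge1$, with $\pi\in\mathbb R[s]$ monic and irreducible, that divide the characteristic polynomial of $D$ on $\mathcal V^*$. It has at most $n$ elements, each of degree at most $n$. For $h\in\mathcal H$, put

$$\mathcal K_h=\{v\in\mathcal V^*:vh(D)=0\}.$$

For a subspace $\mathcal Y$, let $\mathcal S(h,\mathcal Y)=\langle v\rangle$, where $v$ minimizes $\mu_h(\cdot,\mathcal Y)$ over $\mathcal K_h$.

> **Algorithm 1.** Selection of an admissible subspace
>
> 1. Compute $\mathcal V^*$ and $\mathcal H$.
> 2. Record $\mathcal S(h,\operatorname{Row}C)$ for every $h\in\mathcal H$. Record $\mathcal V_0=\{0\}$ and set $i=0$.
> 3. Put $\mathcal Y_i=\mathcal V_i+\operatorname{Row}C$. If every $\mathcal S(h,\mathcal Y_i)$ lies in $\mathcal Y_i$, go to 6.
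> 4. Among the spaces $\mathcal S(h,\mathcal Y_i)\not\subseteq\mathcal Y_i$, choose $\mathcal S_i$ with the least value of $\dim(\mathcal S_i\cap\mathcal Y_i)$.
> 5. Record $\mathcal V_{i+1}=\mathcal V_i+\mathcal S_i$, increase $i$ by one, and go to 3.
> 6. Return a recorded subspace of largest gain among those of cost at most $\sigma$.

**Theorem 2.** *Assume (4). Suppose we are given the system with $E$ of full row rank, the matrices of Lemma 1, and the eigenvalues of $D$ on $\mathcal U^*$. Then Algorithm 1 and the construction in Theorem 1 yield an observer of order at most*

$$q_0-\left\lfloor\sqrt{q_0-q_{\min}}\right\rfloor.$$

*The procedure is deterministic and uses polynomially many exact arithmetic operations and comparisons. If all the given data, including the eigenvalues, are rational, it runs in polynomial time.*

*Proof.* We bound the work first and the gain afterwards.

**Step 1:** We compute $\mathcal S(h,\mathcal Y)$ for $h=\pi^j$. Build a chain of $D$-invariant subspaces

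$$\{0\}=\mathcal Z_0\subset\dots\subset\mathcal Z_\ell=\mathcal K_h,\qquad \mathcal Z_i=\mathcal Z_{i-1}+\operatorname{span}\{\omega_i,\omega_iD\}.$$

To do so, run through bases of $\mathcal K_\pi,\mathcal K_{\pi^2},\dots,\mathcal K_{\pi^j}$ in this order, and let $\omega_i$ be the first vector outside $\mathcal Z_{i-1}$. The space $\mathcal Z_i$ is invariant because $\omega_i\pi(D)\in\mathcal Z_{i-1}$ and $\deg\pi\le2$.

Suppose $v_0+\mathcal Z_i$ contains a minimizer. Initially this holds with $v_0=0$ and $i=\ell$. Write the minimizer as

$$v_0+\beta_1\omega_i+\beta_2\omega_iD+\zeta,\qquad \zeta\in\mathcal Z_{i-1}.$$

Take a largest nonzero minor of $\mathsf M$ at this point, with the empty minor equal to one. For fixed $\zeta$, it is a nonzero polynomial in $(\beta_1,\beta_2)$ of degree at most $n$. It is therefore nonzero somewhere on $\{0,\dots,n\}^2$.

For some pair in this grid, the coset $v_0+\beta_1\omega_i+\beta_2\omega_iD+\mathcal Z_{i-1}$ thus contains a minimizer. Formula (7) identifies such a pair by rank computations, and $h$ has at most $(n+1)^2$ monic divisors. After $\ell\le n$ repetitions we obtain a minimizer.

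**Step 2:** The gains $g_i=g(\mathcal V_i)$ increase strictly, so the loop adds at most $n$ subspaces. The number of operations is therefore polynomial.

For rational data, the vectors $\omega_i$ are found by Gaussian elimination and do not depend on $\mathcal Y$. Every computed $v$ is a combination of the $\omega_i$ and $\omega_iD$ with coefficients in $\{0,\dots,n\}$. Every recorded space is spanned by vectors $vD^j$ with $j<n$. All bit lengths are thus polynomial. The construction in Theorem 1 adds only a bounded number of Gaussian eliminations.

**Step 3:** All recorded spaces are invariant subspaces of $\mathcal V^*$, so the output is admissible. Let $t=\lfloor\sqrt d\rfloor$. We must show that the output has gain at least $t$, and may assume $t\ge1$.

Take an admissible space $\mathcal O$ of gain $d$ and its primary cyclic decomposition $\mathcal O=\bigoplus_j\mathcal O_j$. Each $\mathcal O_j$ has a minimal polynomial $h_j\in\mathcal H$ of degree $\dim\mathcal O_j$. By (6), for every $\mathcal Y$,

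$$\dim(\mathcal S(h_j,\mathcal Y)+\mathcal Y)\ge\dim(\mathcal O_j+\mathcal Y),\qquad \dim(\mathcal S(h_j,\mathcal Y)\cap\mathcal Y)\le\dim(\mathcal O_j\cap\mathcal Y).\tag{10}$$

If some $\mathcal O_j$ has gain at least $t$, then $\mathcal S(h_j,\operatorname{Row}C)$ has gain at least $t$ and cost at most $\sigma$, and we are done.

**Step 4:** Assume instead that $g(\mathcal O_j)\le t-1$ for all $j$. Consider a round with $g_i\le t-1$, and let $k_i$ be the number of summands not contained in $\mathcal Y_i$. Then

$$t^2\le d\le g_i+k_i(t-1)\le(k_i+1)(t-1),$$

so $k_i\ge t$. The sum of the $\mathcal O_j$ is direct, and $\operatorname{Row}C$ has codimension $g_i$ in $\mathcal Y_i$. Hence

$$\sum_j\dim(\mathcal O_j\cap\mathcal Y_i)\le\dim(\mathcal O\cap\mathcal Y_i)\le\sigma+g_i.$$

Some $\mathcal O_j\not\subseteq\mathcal Y_i$ therefore meets $\mathcal Y_i$ in dimension at most $\lfloor(\sigma+g_i)/t\rfloor$. By (10), the loop continues, and the same bound holds for $\dim(\mathcal S_i\cap\mathcal Y_i)$.

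Adding $\mathcal S_i$ raises the dimension by at most $\dim\mathcal S_i$. It raises the gain by exactly $\dim\mathcal S_i-\dim(\mathcal S_i\cap\mathcal Y_i)$. Consequently,

$$c(\mathcal V_{i+1})\le c(\mathcal V_i)+\left\lfloor\frac{\sigma+g_i}{t}\right\rfloor.$$

Let $i^*$ be the first index with $g_{i^*}\ge t$. The earlier gains are distinct elements of $\{0,\dots,t-1\}$, so Hermite's identity gives

$$c(\mathcal V_{i^*})\le\sum_{j=0}^{t-1}\left\lfloor\frac{\sigma+j}{t}\right\rfloor=\sigma.$$

Thus $\mathcal V_{i^*}$ is admissible and has gain at least $t$. ∎

For the matching lower bound, let $\mathscr C$ be the class of systems (1) with rational coefficients such that

- $E=I$ and $B=0$;
- $A$ is lower triangular, with negative integers on its diagonal;
- $(A,C)$ is observable, and $\begin{bmatrix}C\\ K\end{bmatrix}$ is square and invertible.

**Theorem 3.** *Every system in $\mathscr C$ satisfies (4) and has $q_0=r$. For each fixed $\varepsilon\in(0,1/2)$, the following hold on $\mathscr C$.*

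1. *A polynomial-time algorithm returns an observer of order at most $r-\lfloor\sqrt r\rfloor$ whenever a static observer exists.*
2. *It is NP-hard to distinguish $q_{\min}=0$ from $q_{\min}>r-r^{1/2+\varepsilon}$.*
3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns an observer with rational coefficients and order at most $r-r^{1/2+\varepsilon}$ whenever a static observer exists.*

*Proof.* Decreasing $\varepsilon$ strengthens the statements, so we take it rational.

**Step 1:** We verify (4) and the first statement. Invertibility of $\begin{bmatrix}C\\ K\end{bmatrix}$ gives $q_0=r$ and $\ker\Gamma=\{0\}$. If $(\xi_1,\xi_2)\in\ker\Omega(\lambda)$, then $\xi_1=-A\xi_2$ and $\xi_1+\lambda\xi_2=0$. Since $A$ is stable, this forces $\xi_1=\xi_2=0$ when $\operatorname{Re}\lambda\ge0$. Hence (4) holds.

Lemma 2, applied to $A$ and $C$, supplies rational matrices satisfying (5) in polynomial time. The eigenvalues of $D=A$ are its diagonal entries. The first statement now follows from Theorem 2.

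On $\mathscr C$ we have $\mathcal V^*=\mathbb R^{1\times n}$ and $\sigma=0$. Thus $d$ is the largest dimension of an $A$-invariant subspace that meets $\operatorname{Row}C$ only in zero.

**Step 2:** We construct a system from a graph. Let $\mathcal G$ be a simple graph on $\{0,\dots,\nu-1\}$, where $\nu=2^b\ge2$. Let $1\le k\le\nu/2$ be an integer, and put

$$n=\nu^2,\qquad r=k\nu.$$

The states $x_{ij}$, $0\le i,j<\nu$, obey

$$\dot x_{i0}=-(i+1)x_{i0},\qquad \dot x_{ij}=-(i+1)x_{ij}+x_{i,j-1}\quad(j\ge1).\tag{11}$$

Write $\chi_{ij}$ for the functional $x\mapsto x_{ij}$. For integers, let $\oplus$ denote bitwise addition modulo two. With $i'=i\oplus j$, give the position $(i,j)$ the label

$$\theta_{ij}=\begin{cases}\nu\min(i,i')+\max(i,i')&\text{if }\{i,i'\}\text{ is an edge},\\ \nu i+i'&\text{otherwise.}\end{cases}$$

Two distinct positions have equal labels exactly when they are $(i,i\oplus i')$ and $(i',i\oplus i')$ for an edge $\{i,i'\}$. There are at least $\nu(\nu+1)/2>r$ distinct labels.

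Let $\Xi\in\mathbb Z^{n\times r}$ have the rows $(1,\theta_{ij},\dots,\theta_{ij}^{r-1})$. By the Vandermonde determinant, a set of its rows is independent exactly when it has at most $r$ members and their labels are distinct.

Let the rows of $C$ be a rational basis of the left kernel of $\Xi$. Let $K$ consist of $r$ functionals $\chi_{ij}$ with distinct labels. These matrices can be computed in polynomial time.

We have $\ker C=\operatorname{im}\Xi$, and $K\Xi$ is invertible. Hence $\begin{bmatrix}C\\ K\end{bmatrix}$ is invertible. A nonzero vector in $\ker C$ lists the values of a nonzero polynomial of degree less than $r$ at more than $r$ distinct points, so it has at least two nonzero entries. Every right eigenvector of $A$ has just one. Thus $(A,C)$ is observable, and the system lies in $\mathscr C$.

**Step 3:** We determine the admissible subspaces. The Jordan blocks in (11) have distinct eigenvalues. The invariant spaces of functionals are therefore exactly

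$$\operatorname{span}\{\chi_{ij}:0\le i<\nu,\ 0\le j<\ell_i\},\qquad \ell_i\in\{0,\dots,\nu\}.$$

Such a space meets $\operatorname{Row}C$ only in zero exactly when the corresponding rows of $\Xi$ are independent. Hence $d$ is the maximum of $\sum_i\ell_i$ subject to

$$\sum_i\ell_i\le r,\qquad \min(\ell_i,\ell_{i'})\le i\oplus i'\quad\text{for every edge }\{i,i'\}.\tag{12}$$

If $\alpha(\mathcal G)\ge k$, take $\ell_i=\nu$ on an independent set of size $k$ and $\ell_i=0$ elsewhere. This shows that

$$\alpha(\mathcal G)\ge k\quad\Longrightarrow\quad d=r.\tag{13}$$

**Step 4:** We bound $d$ from above. Let $(\ell_i)$ satisfy (12). For $0\le a\le b$, put

$$I_a=\{i:\ell_i\ge2^a\}.$$

Partition the vertices into $\nu/2^a$ blocks according to the value of $\lfloor i/2^a\rfloor$. Two vertices in one block satisfy $i\oplus i'<2^a$. By (12), the members of $I_a$ in each block form an independent set. Thus

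$$|I_a|\le\alpha(\mathcal G)\,\nu/2^a.$$

Since $\ell_i\le\sum_{a:\,2^a\le\ell_i}2^a$, we have $\sum_i\ell_i\le\sum_{a=0}^b2^a|I_a|$. It follows that

$$d\le(b+1)\,\alpha(\mathcal G)\,\nu.\tag{14}$$

**Step 5:** We apply Lemma 4 with $\delta=\varepsilon/2$. Given an instance with $\nu_0$ vertices, add vertices adjacent to all others until there are $\nu=2^b<2\nu_0$. This does not change $\alpha$. Choose

$$k=\lceil\nu^{1-\delta}/2\rceil\le\nu/2.$$

If $\alpha\ge\nu_0^{1-\delta}$, then $\alpha\ge k$. By (13) and Theorem 1, $q_{\min}=0$.

If $\alpha\le\nu_0^\delta$, then (14) gives $d\le(b+1)\nu^{1+\varepsilon/2}$. On the other hand,

$$r^{1/2+\varepsilon}\ge\tfrac12\nu^{(2-\delta)(1/2+\varepsilon)}\ge\tfrac12\nu^{1+3\varepsilon/2}.$$

So $q_{\min}=r-d>r-r^{1/2+\varepsilon}$ as soon as $\nu^\varepsilon>2(b+1)$. The finitely many remaining graph sizes can be handled directly. This proves the second statement.

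**Step 6:** Suppose an algorithm as in the third statement exists. Run it, within its time bound, on the system of Step 5. Reject if it returns no matrices of the form (2). Otherwise compute $\mathcal V=\operatorname{Row}W(M_yC-K)$ as in the proof of Theorem 1. Accept exactly when $\mathcal V$ is $A$-invariant, meets $\operatorname{Row}C$ only in zero, and has dimension at least $r^{1/2+\varepsilon}$.

These tests take polynomial time. If $q_{\min}=0$, they succeed by Steps 1 and 2 of that proof. If $d<r^{1/2+\varepsilon}$, they fail. Hence $\mathrm P=\mathrm{NP}$. ∎

Two remarks clarify the scope of Theorem 3.

**Remark 2.** The difficulty is caused entirely by property (b). For every system in $\mathscr C$, the estimate $\hat z=0$ already satisfies (a). By Remark 1, stable uncontrollable modes are unavoidable in any system whose order can be lowered below $q_0$.

**Remark 3.** On $\mathscr C$, continuously differentiable nonlinear observers with an equilibrium at the origin have no smaller order. Let

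$$\dot w=F_1(w,y),\qquad\hat z=F_2(w,y),\qquad w\in\mathbb R^q,$$

where $F_1,F_2$ are $C^1$ near the origin and vanish there. Assume only that, for initial states near the origin, $e(0)=0$ implies $e(t)=0$ for small $t\ge0$. Then $q\ge q_{\min}$.

To see this, put $F(w,x)=F_2(w,Cx)-Kx$ and $\xi(w,x)=(F_1(w,Cx),Ax)$. The derivative $F'(0)=[\,R\ \ M_yC-K\,]$ has full row rank, since $K$ is bijective on $\ker C$. Near the origin, $\{F=0\}$ is therefore a $C^1$ manifold, and $F'\xi=0$ on it.

Given $(w_0,x_0)\in\ker F'(0)$, take a curve in this manifold through the origin with that tangent. Evaluate $F'\xi=0$ along it, divide by the curve parameter, and let the parameter tend to zero. Since $\xi(0)=0$, we get $F'(0)\xi'(0)(w_0,x_0)=0$.

With $W$ and $\Phi$ as in Theorem 1, multiplication by $W$ gives $\Phi Ax_0=0$. Every $x_0\in\ker\Phi$ occurs in this way, so $\operatorname{Row}\Phi$ is $A$-invariant. Step 2 of the proof of Theorem 1 now gives $q\ge r-d$.

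## 5. Numerical illustration

**Example 1.** The system of [1, Example 2] is

$$\dot x_1=-x_1,\quad\dot x_4=x_2,\quad\dot x_2=-x_3+u,\quad0=x_4,\quad y=x_2,\quad z=x_1+x_3+x_4.$$

Here $q_0=1$, and [1] obtains the observer $\dot w=-w$, $\hat z=w+u$. In the reduced system, the functional $x_1$ spans an admissible subspace of gain one. Theorem 1 gives the static observer $\hat z=u$. Its error is $-x_1(0)\exp(-t)$, which has properties (a) and (b).

**Example 2.** Take

$$\dot x_1=-x_1,\qquad\dot x_2=x_1-x_2,\qquad y=x_1,\qquad z=x_2.$$

Conditions (4) hold, $q_0=1$ and $\sigma=0$. Every nonzero invariant space of functionals contains the measured functional $x_1$. Hence $q_{\min}=1$, although $z$ decays by itself.

If the functional vector is changed to $z=(x_2,0)^\top$, then $\sigma=1$ and the whole space becomes admissible. Indeed, $\hat z=(0,y)^\top$ is a static observer, with error $(-x_2,x_1)^\top$. Redundant rows of $K$ can thus lower the minimal order, which is why $\sigma$ appears in Definition 2.

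**Example 3.** Use the construction of Theorem 3 with $\nu=64$ and $k=32$. Then $n=4096$, and the design of [1] has order $r=2048$ for every graph. For the complete bipartite graph with two parts of size $32$, (13) gives a static observer. For the complete graph, (14) gives $d\le448$, so every observer has order at least $1600$. Both systems have the same matrix $A$.

## 6. Conclusion

Under the rank conditions of Jaiswal, Berger and Tomar, exactly $d$ states can be removed from their observer. Given the relevant eigenvalues, at least $\lfloor\sqrt d\rfloor$ can be removed with polynomially many arithmetic operations. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees $d^{1/2+\varepsilon}$, even when a static observer exists. The factor between $\sqrt d$ and $d^{1/2+o(1)}$ remains open, as does the bit complexity of the reduction when the eigenvalues are irrational.

## References

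[1] J. Jaiswal, T. Berger, N. K. Tomar, Existence conditions for functional ODE observer design of descriptor systems revisited, arXiv preprint, 2023.

[2] M. E. Valcher, J. C. Willems, Observer synthesis in the behavioral approach, IEEE Trans. Automat. Control 44 (1999) 2297–2307.

[3] T. Berger, Disturbance decoupled estimation for linear differential-algebraic systems, Int. J. Control 92 (2019) 593–612.

[4] M. Darouach, Existence and design of functional observers for linear systems, IEEE Trans. Automat. Control 45 (2000) 940–943.

[5] J. B. Moore, G. F. Ledwich, Minimal order observers for estimating linear functions of a state vector, IEEE Trans. Automat. Control 20 (1975) 623–632.

[6] J. M. Schumacher, On the minimal stable observer problem, Int. J. Control 32 (1980) 17–30.

[7] T. Fernando, Complete characterization of minimum-order functional observers from Darouach to Luenberger, arXiv:2609.37992, 2026.

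[8] M. Di Loreto, D. Ébérard, On the existence of strong functional observer, arXiv:2502.03917, 2025.

[9] J. Håstad, Clique is hard to approximate within $n^{1-\varepsilon}$, Acta Math. 182 (1999) 105–142.

[10] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory Comput. 3 (2007) 103–128.

[11] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[12] M. M. Halldórsson, J. Kratochvíl, J. A. Telle, Independent sets with domination constraints, Discrete Appl. Math. 99 (2000) 39–54.

[13] I. R. Shafarevich, Basic Algebraic Geometry 1, 3rd ed., Springer, 2013, Chapter 1, Section 6.3.
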